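# Evaluating and Recalibrating Multiclass Classifiers from One Argmax Query per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Proper scoring rules are computed from predicted probabilities, which a black-box model may withhold. Plaud et al. (2026) estimate binary proper scores from one threshold query per example, and leave the multiclass case open. We study $K$ classes under *one-query argmax access*: the evaluator adds a chosen bias to the logits and sees only the winning class. We determine the minimax error for Lipschitz proper scores, up to universal constants, for every $K$ and every sample size $N$. For scores that treat the labels symmetrically, it is $N^{-1/(2(K-1))}/\min\{K,\log N\}$. The parametric rate is therefore lost at three classes, yet all these scores remain estimable uniformly in $K$. Log-loss, the Brier score and the spherical score are much easier: we give unbiased one-query estimators whose variance bounds do not involve $K$. We also find the exact rate for kernel scores, show that analyticity governs when polynomial rates survive large $K$, and prove finite-sample guarantees for multiclass Temperature Scaling.

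## 1 Introduction

Probabilistic classifiers are usually compared through a proper scoring rule and recalibrated by minimizing one (Gneiting and Raftery, 2007; Guo et al., 2017). Both steps read the whole vector of predicted probabilities.

A deployed language model may return only a token. If its interface accepts a `logit_bias` argument, the hidden vector can be extracted, but the number of calls per input grows with the vocabulary (Morris et al., 2023; Carlini et al., 2024). Plaud et al. (2026) showed that extraction is unnecessary for binary questions. A biased call compares the hidden probability with a threshold, and binary proper scores are mixtures of such comparisons.

Multiclass scores have no such general representation (Williamson et al., 2016), and Plaud et al. list the multiclass case first among their limitations. The obstacle is that a query compares *ratios* of probabilities, while a score depends on a normalizing sum over all classes. A query cannot even test whether one given probability exceeds $1/2$.

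We ask which scores can still be evaluated with one call per example, and how the answer depends on $K$. Our contributions are:

- We find the minimax error over all Lipschitz scores, with and without label symmetry, jointly in $K$ and $N$. Under symmetry, one set of queries estimates all scores simultaneously, at a rate free of $K$ (Section 4.1).
- We estimate the classical scores at rate $N^{-1/2}$ for every $K$. For kernel scores, the minimax error is $\min\{\sqrt K,\log N\}/\sqrt N$ (Section 4.2).
- We show that a bounded one-versus-rest score with integrable weight has a polynomial rate uniformly in $K$ only if the weight is analytic. A converse holds too (Section 4.3).
- We fit a multiclass temperature with one query per example and bound its excess Log-loss (Section 4.4).

## 2 Background and Related Work

Let $\Delta_K$ be the closed probability simplex, with vertices $e_1,\dots,e_K$. The prediction $S\in\Delta_K$ and the label $Y\in[K]$ have an arbitrary joint law $\mathcal D$. Throughout, $K\ge2$ and $N\ge3$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ hides only such constants.

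### 2.1 Multiclass Proper Scoring Rules

A loss $\phi(p,y)$ is proper if $q\mapsto\sum_y p_y\phi(q,y)$ is minimized at $q=p$, and strictly proper if the minimizer is unique. Its risk is $R_\phi=\mathbb E\,\phi(S,Y)$. We use three families.

**One-versus-rest scores.** Summing the binary rule with weight $w\ge0$ (Schervish, 1989) over the classes gives
$$\phi_w(p,y)=\int_{p_y}^1(1-t)w(t)\,dt+\sum_{k\ne y}\int_0^{p_k}t\,w(t)\,dt .$$
This score is strictly proper when $w>0$. The weights $2$, $1/t$ and $t^{\beta-1}$ give the Brier score, Log-loss and the power scores. With $W(s)=\int_s^1w$,
$$\phi_w(p,y)-\phi_w(p,y')=W(p_y)-W(p_{y'}).\tag{1}$$

**Kernel scores.** These are $\phi_G(p,y)=(p-e_y)^\top G(p-e_y)$, where $G$ is positive semidefinite and $G_{kk}\le1$. After scaling, they include the ranked probability and energy scores.

**Lipschitz scores.** Let $\mathcal L_K$ contain all losses, proper or not, with
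$$|\phi|\le1,\qquad|\phi(p,y)-\phi(p',y)|\le\|p-p'\|_\infty .$$
Let $\mathcal L_K^{\rm sym}$ contain those that are unchanged when the classes are relabeled. For any bounded $w$, even a signed one, $\phi_w$ is symmetric, bounded by $\|w\|_\infty$, and $2\|w\|_\infty$-Lipschitz.

### 2.2 Restricted Black-Box Access

The closest work is Plaud et al. (2026), whose access model is the case $K=2$ of ours. Frongillo et al. (2022) allow only samples from the model. They show that $m$ samples estimate a proper divergence without bias exactly when it is a polynomial of degree at most $m$ in the prediction. In their model the Brier score needs two calls, and no fixed number suffices for Log-loss.

### 2.3 Random Perturbations and Minimax Tools

Section 4.2 builds on the exponential race behind the Gumbel trick (Hazan and Jaakkola, 2012; Balog et al., 2017). Those works estimate a partition function from the *value* of a perturbed maximum, which is hidden here. The link between the winner's noise and the entropy appears in Maji et al. (2014).

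Our lower bounds use the two-point method for linear functionals (Donoho and Liu, 1991). For fixed $K$, our exponent parallels the discrepancy bound of Proinov (1988). Grouping configurations by their profile is familiar from symmetric property estimation (Acharya et al., 2017). The analyticity proof uses Ehrenpreis cutoffs (Hörmander, 1983, §8.4).

## 3 Problem Setup and the Argmax Access Model

The pairs $(S_i,Y_i)_{i\le N}$ are i.i.d. from $\mathcal D$, and each $S_i$ is hidden. For each $i$, the evaluator sees $Y_i$, chooses one bias vector $b\in\mathbb R^K$, and receives $A=Q_b(S_i)$, where
$$Q_b(p)=\arg\max_k\,(\log p_k+b_k).$$
Ties go to the smallest index. For a language model, this is one step of greedy decoding under `logit_bias`.

The minimax root mean squared error of a score is
$$\mathrm{err}_N(\phi)=\inf\,\sup_{\mathcal D}\big(\mathbb E(\widehat R-R_\phi)^2\big)^{1/2}.$$
The infimum runs over all estimators and all randomized query rules, including rules that use the labels and all earlier answers. Our score estimators never use earlier answers to choose a query.

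## 4 Theoretical Results

### 4.1 The Minimax Rate for Lipschitz Scores

We first need a replacement for the binary threshold bit. Write
$$r=p/\|p\|_\infty\in[0,1]^K,\qquad x=\sum_k r_k,\qquad p=r/x .$$
Call $u:[0,1]\to[0,1]$ *admissible* if it is continuous and nonincreasing, with $u(0)=1$. Products of admissible functions are admissible.

**Lemma 1 (Product queries).** *For admissible $u_1,\dots,u_K$, one query produces a bit with mean $\prod_k u_k(r_k)$.*

*Proof.* Draw independent $E_k\in(0,1]$ with $\mathbb P(E_k\ge s)=u_k(s)$, and set $b_k=-\log E_k$. Then $A$ maximizes $r_k/E_k$. Report $\mathbf 1\{E_A=1\}$.

If $E_A=1$, then $r_k/E_k\le r_A\le1$ for all $k$. Conversely, if $E_k\ge r_k$ for all $k$, the maximum equals $1$, so $E_A=r_A$. No $E_k$ has an atom below $1$, hence $E_A=1$ almost surely on this event. ∎

Linear combinations of these bits are minimax optimal.

> **Theorem 1 (Minimax Rate of One-Query Evaluation).** Let
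> $$\rho=\frac{N^{-1/(2(K-1))}}{\min\{K,\log N\}},\qquad\kappa=\log\Big(2+\frac K{\log N}\Big).$$
> For all $K\ge2$ and $N\ge3$,
> $$\sup_{\phi\in\mathcal L_K^{\rm sym}}\mathrm{err}_N(\phi)\asymp\rho,\qquad\quad\sup_{\phi\in\mathcal L_K}\mathrm{err}_N(\phi)\asymp\min\{1,\kappa\rho\}.$$
> Both lower bounds are attained by strictly proper scores. Moreover, for every $K$, a single query rule that does not depend on $\phi$ gives estimators with
> $$\mathbb E\sup_{\phi\in\mathcal L_K^{\rm sym}}(\widehat R_\phi-R_\phi)^2\le C/\log^2N .$$

The proof is in Appendices B.2 and B.3. For the bound that is free of $K$, we round $r$ to a grid and count the classes above each grid level. Lemma 1 evaluates the generating function of these counts. The cost of extracting its coefficients depends on the target accuracy alone.

**Remark.** The error is of order $N^{-1/2}$ for two classes, $N^{-1/4}$ for three, and $N^{-1/6}$ for four. So no construction, adaptive or not, extends the binary rate to all multiclass proper scores. Under symmetry, the deterioration stops at $K\asymp\log N$. Without symmetry it continues, and the worst-case error is constant once $K$ is a fixed power of $N$.

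### 4.2 Classical Scores and Kernel Scores

The scores in common use are far from this worst case. Draw independent standard exponentials $E_k$ and query $b_k=-\log E_k$. We call this the *race*. Its answer minimizes $E_k/p_k$. Let $Z$ be the hidden minimum. By memorylessness,
$$A\sim p,\qquad E_k=p_kZ+\mathbf 1\{k\ne A\}E_k',\tag{2}$$
where $Z,E_1',\dots,E_K'$ are independent standard exponentials, independent of $A$.

The evaluator drew the noise, so it knows $E_A=p_AZ$. One call thus yields both a sample and a noisy reading of that sample's probability. We use three estimators.

- **Brier score.** Run the race and report $1+E_A-2\cdot\mathbf 1\{A=y\}$.
- **Spherical score** $-p_y/\|p\|_2$. Replace $E_y$ by a $\mathrm{Gamma}(1/2,1)$ variable, query $b_k=-\frac12\log E_k$, and report $-\mathbf 1\{A=y\}$.
- **Log-loss** $\ell=-\log p_y<\infty$. Fix $\Lambda\ge1$ and draw $T>0$ from the density $g(t)=\Lambda/(\Lambda+t)^2$. Run the race with $T$ added to $b_y$, and report $\mathbf 1\{A\ne y\}/g(T)$.

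> **Theorem 2 (Unbiased Estimators for Any Number of Classes).** Given $(S,Y)=(p,y)$, the three estimators are unbiased. Their variances are at most $2$, $1/4$ and $6(\Lambda+\ell)^3/\Lambda$, respectively.

*Proof.* By (2), for $\beta\ge0$,
$$\mathbb E\big[E_A^\beta\,\mathbf 1\{A=k\}\big]=\Gamma(1+\beta)\,p_k^{1+\beta}.\tag{3}$$
The Brier estimator therefore has mean $1+\|p\|_2^2-2p_y$. Its variance is at most
$$\mathbb E\big(E_A-2\cdot\mathbf 1\{A=y\}\big)^2=2\sum_kp_k^3+4p_y(1-p_y)\le2,$$
since $\sum_kp_k^3\le1-3p_y(1-p_y)$.

For the spherical score with $p_y>0$,
$$\mathbb P(A=y)=\mathbb E\exp\Big(-E_y\sum_{k\ne y}p_k^2/p_y^2\Big)=p_y/\|p\|_2 .$$
If $p_y=0$, then $y$ never wins.

For Log-loss, $\mathbb P(A\ne y\mid T=t)=(1-p_y)/(1-p_y+p_ye^t)$. This integrates to $\ell$ over $t>0$ and is at most $\min\{1,e^{\ell-t}\}$. Integrating the latter bound against $1/g$ bounds the second moment. ∎

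The Log-loss estimator needs only one biased token if the interface itself samples at temperature one. General kernel scores are slightly harder.

> **Theorem 3 (Kernel Scores).** For all $K\ge2$ and $N\ge3$,
> $$\sup_G\ \mathrm{err}_N(\phi_G)\asymp\frac{\min\{\sqrt K,\log N\}}{\sqrt N}.$$

The proof is in Appendix B.4. The hard instance is the binary Brier score of a *group* of classes. A yes/no question therefore already incurs this penalty when each answer can be expressed by many tokens.

### 4.3 Which Scores Admit Polynomial Rates

For two classes, the estimator of Plaud et al. attains $N^{-1/2}$ for every integrable weight. For many classes, even infinite differentiability is insufficient.

> **Theorem 4 (Analyticity).** Let $w\ge0$ be integrable. Say that $w$ is *fast* if there are $B,\gamma>0$ such that $\mathrm{err}_N(\phi_w)\le BN^{-\gamma}$ for all $K$ and $N$.
> 1. If $w$ is analytic on a neighborhood of $[0,1]$, it is fast.
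> 2. If $w$ is fast, it agrees almost everywhere with a real-analytic function on $(0,1)$.

The proof is in Appendix B.5. Unlike the lower bounds in Theorem 1, this obstruction applies to each fixed score.

### 4.4 Temperature Scaling from Argmax Access

Let $q_\alpha(p)_k\propto p_k^\alpha$, $\ell_\alpha=-\log q_\alpha(S)_Y$, and $R(\alpha)=\mathbb E\,\ell_\alpha$. Plaud et al. construct an unbiased binary objective and leave the consistency of its minimizer open. We estimate the derivative instead. With $H$ the Shannon entropy, differentiation gives
$$\alpha\,\partial_\alpha\ell_\alpha=\ell_\alpha-H(q_\alpha(S)).\tag{4}$$
Since $Q_b(q_\alpha(p))=Q_{b/\alpha}(p)$, we can query $q_\alpha(S)$ directly.

Toss a fair coin. On heads, report $2/\alpha$ times the Log-loss estimator for $q_\alpha(S)$. On tails, run the race on $q_\alpha(S)$ and report $(2/\alpha)(\log E_A+\gamma_0)$, where $\gamma_0$ is Euler's constant. Feed these reports, one per example, to projected stochastic gradient descent.

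> **Proposition 1 (One-Query Temperature Scaling).** Let $\mathcal A\subset(0,\infty)$ be a compact interval. Suppose $\Lambda\ge\max\{1,\log K\}$ and $\mathbb E(-\log S_Y)^3\le\Lambda^3$. With suitable step sizes and averaging,
> $$\mathbb ER(\widehat\alpha)-\min_{\mathcal A}R\le C_{\mathcal A}\,\Lambda/\sqrt N .$$
> If $R$ is $v$-strongly convex on $\mathcal A$ with $v$ known, the bound $C_{\mathcal A}\Lambda^2/(vN)$ is also achievable. The constant depends only on $\mathcal A$.

*Proof.* Write $q=q_\alpha(S)$. By (2), $\log E_A=\log q_A+\log Z$, which has mean $-H(q)-\gamma_0$. By (4), the report is an unbiased subgradient of the convex function $R$.

We have $\ell_\alpha\le-\alpha\log S_Y+\log K$. In the race, $\mathbb P(-\log q_A>\log K+t)\le e^{-t}$. With the second-moment bound in the proof of Theorem 2, these show that the report has second moment at most $B^2=C_{\mathcal A}\Lambda^2$.

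Given such subgradients, averaged projected descent has expected excess at most $|\mathcal A|B/\sqrt N$ (Nemirovski et al., 2009). Under $v$-strong convexity, it achieves $2B^2/(v(N+1))$ (Lacoste-Julien et al., 2012). ∎

## 5 Discussion and Conclusion

One call per example supports evaluation and recalibration over a full vocabulary, but the choice of score matters far more than it does for two classes. Symmetry makes Lipschitz scores estimable uniformly in $K$. Among one-versus-rest scores, polynomial rates require an analytic weight. The classical scores have exact identities that preserve the parametric rate.

## References

- Acharya, Das, Orlitsky, Suresh (2017). A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*.
- Balog, Tripuraneni, Ghahramani, Weller (2017). Lost relatives of the Gumbel trick. *ICML*.
- Carlini et al. (2024). Stealing part of a production language model. *ICML*.
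- Donoho, Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Frongillo, Kimpara, Waggoner (2022). Proper losses for discrete generative models. arXiv:2211.03761.
- Gneiting, Raftery (2007). Strictly proper scoring rules, prediction, and estimation. *JASA*.
- Guo, Pleiss, Sun, Weinberger (2017). On calibration of modern neural networks. *ICML*.
- Hazan, Jaakkola (2012). On the partition function and random maximum a-posteriori perturbations. *ICML*.
- Hörmander (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.
- Lacoste-Julien, Schmidt, Bach (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
- Maji, Hazan, Jaakkola (2014). Active boundary annotation using random MAP perturbations. *AISTATS*.
- Morris et al. (2023). Language model inversion. arXiv:2311.13647.
- Nemirovski, Juditsky, Lan, Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*
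- Pisier (2012). Grothendieck's theorem, past and present. *Bull. AMS*.
- Plaud, Saillenfest, Labeau, Bonald, Waegeman (2026). Evaluating and recalibrating probabilistic classifiers from one-bit threshold queries. arXiv:2609.05125.
- Proinov (1988). Discrepancy and integration of continuous functions. *J. Approx. Theory*.
- Schervish (1989). A general method for comparing probability assessors. *Ann. Statist.*
- Williamson, Vernet, Reid (2016). Composite multiclass losses. *JMLR*.

## Appendix A. Limitations

Most of our estimators bias every logit, whereas some interfaces cap the number or size of the biases. The estimators behind Theorem 1 have large constants and serve to identify the rate. We report no experiments.

The lower bounds use predictions with zero entries. The two parts of Theorem 4 differ at the endpoints $0$ and $1$. We do not claim that Proposition 1 is optimal.

## Appendix B. Proofs

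### B.1 Preliminaries

A function $F$ on $\Delta_K$ has *cost* at most $B$ if one randomized query yields a statistic bounded by $B$ in absolute value, with mean $F(p)$ for every $p$. If each $F_j$ has cost at most $B_j$, then $\sum_jc_jF_j$ has cost at most $\sum_j|c_j|B_j$: choose $j$ with probability proportional to $|c_j|B_j$ and reweight.

If every $\phi(\cdot,y)$ is uniformly within $\epsilon$ of a function of cost at most $B$, averaging over the examples gives
$$\mathrm{err}_N(\phi)\le\epsilon+B/\sqrt N.\tag{5}$$

We use three standard facts.

- **(P1)** A $\Lambda$-Lipschitz function on $[0,1]$ is uniformly within $C\Lambda/n$ of a polynomial of degree at most $n$ (Jackson's theorem).
- **(P2)** A polynomial of degree at most $n$ in each of $s$ variables, bounded by $1$ on $[0,1]^s$, has coefficients of $\ell_1$ norm at most $(4e)^{sn}$. This follows from Lagrange interpolation on $\{0,1/n,\dots,1\}^s$.
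- **(P3)** Take a finite-dimensional space of real continuous functions on a compact set, with the supremum norm. A linear functional of norm $B$ is a finite combination of point evaluations, with coefficients of $\ell_1$ norm $B$.

### B.2 Upper Bounds in Theorem 1

Fix $y$ and extend $\phi(\cdot,y)$ to $\mathbb R^K$ by
$$f(z)=\min_{p\in\Delta_K}\{\phi(p,y)+\|z-p\|_\infty\}.$$
The extension is $1$-Lipschitz and inherits the symmetries of $\phi$. Put $d=K-1$ and $L=\log N$.

For $K=2$, view the score as a function $F(p_1)=F(0)+\int_0^1F'(t)\mathbf 1\{p_1\ge t\}\,dt$. It has cost at most $2$, which gives the required rate.

#### B.2.1 Few classes

Let $d\ge2$. Let $\Omega_a$ be the set of $p$ whose first largest coordinate is $a$, parametrized by $(r_k)_{k\ne a}\in[0,1]^d$. Write $\prec$ for $<$ when $k<a$, and for $\le$ when $k>a$. For $t_k\in(0,1]$, the query $b_a=0$, $b_k=-\log t_k$ satisfies
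$$\mathbf 1\{A=a\}=\mathbf 1_{\Omega_a}\prod_{k\ne a}\mathbf 1\{r_k\prec t_k\}.\tag{6}$$
A dyadic interval will mean $\{r_k\prec v_k+\delta\}\setminus\{r_k\prec v_k\}$, with nothing removed if $v_k=0$.

**Partition.** For a dyadic cube with lower corner $v$ and side $\delta$, put $x_0=1+\|v\|_1$. Starting from the unit cube, split a cube into its $2^d$ children whenever $\delta>x_0/K$.

A split cube has $\delta>1/K$, which leaves at most $d$ possible sides. It also has $\|v/\delta\|_1\le d$, which leaves at most $\binom{2d}d\le4^d$ positions per side. The process therefore ends with at most $16^d$ cubes.

Split each of these $j$ more times to obtain generation $j$. It has at most $16^d2^{jd}$ cubes, each with $\delta\le2^{-j}x_0/K$.

**Approximation.** On a cube of generation $j$, put
$$\xi_k=\frac{r_k-v_k}\delta,\qquad\xi=\frac1d\sum_{k\ne a}\xi_k=\frac{x-x_0}{d\delta}\in[0,1].$$
Let $\bar v$ be $v$ with a $1$ inserted at coordinate $a$. Then $\|p-\bar v/x\|_\infty\le2^{-j}/K$. As a function of $\xi$, $f(\bar v/x)$ has Lipschitz constant at most $d\delta/x_0\le2^{-j}$.

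By (P1), there is a function $F_j$ with $|F_j-f|\le C2^{-j}/K$ that is, on each cube, a polynomial in $x$ of degree at most $K$. Set $F_{-1}=0$. On a cube of generation $j$, the difference $F_j-F_{j-1}$ is a polynomial in $\xi$ bounded by $C2^{-j}$ on $[0,1]$. By (P2), its coefficients have $\ell_1$ norm at most $C^K2^{-j}$.

**Cost.** Each power of $\xi$ is a convex combination of monomials $\prod_k\xi_k^{m_k}$. The function $\xi_k^m$, restricted to its interval, equals
$$\mathbf 1\{r_k\prec v_k+\delta\}-\mathbb P(r_k\prec v_k+\delta U^{1/m})\qquad(m\ge1),$$
where $U$ is uniform on $(0,1)$. For $m=0$, it is a difference of at most two indicators. By (6), a power of $\xi$ restricted to a cube has cost at most $2^d$.

Summing over $a$, cubes and generations, $F_J$ has cost at most $C_1^d2^{J(d-1)}$ for a universal $C_1$. By (5),
$$\mathrm{err}_N(\phi)\le C2^{-J}/K+C_1^d2^{J(d-1)}/\sqrt N .$$
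Suppose $N^{1/(2d)}\ge2C_1$, and take the largest $J$ with $2C_12^J\le N^{1/(2d)}$. The second term is at most $2^{-J-d}\le2^{-J}/K$. Hence $\mathrm{err}_N(\phi)\le C\rho$ for every $\phi\in\mathcal L_K$.

Otherwise $\rho\ge c/L$. It remains to prove the bound $C\kappa/L$ in general and the simultaneous bound $C/L$ under symmetry. We prove both for every $K$. The bound $1$ is trivial.

#### B.2.2 Extracting one coefficient

For $\lambda\in\mathbb N^M$, write $|\lambda|=\sum_j\lambda_j$ and $t^\lambda=\prod_jt_j^{\lambda_j}$.

**Lemma 2.** *For each $a\ge1$ there is $C_a$ with the following property. If $1\le M\le D$ and $|\lambda^0|\le D$, there is a finite sum $h(\lambda)=\sum_lc_lt_l^\lambda$, with $t_l\in[0,1]^M$ and $\sum_l|c_l|\le C_a^D$, such that*
$$|h(\lambda)-\mathbf 1\{\lambda=\lambda^0\}|\le e^{-aD}\quad\text{for all }\lambda\in\mathbb N^M .$$

*Proof.* Let $G$ be a polynomial of total degree at most $2D$, bounded by $1$ on $[0,1]^M$. Any $z$ in the complex unit polydisc can be written as $z_1-z_2+iz_3-iz_4$ with $z_l\in[0,1]^M$. The polynomial $\sigma\mapsto G(\frac14\sum_l\sigma_lz_l)$ is bounded by $1$ on $[0,1]^4$. Applying (P2) and evaluating at $\sigma=4(1,-1,i,-i)$ gives $|G(z)|\le C^D$. By Cauchy's estimate, the coefficient of $t^{\lambda^0}$ in $G$ is at most $C^D$ in absolute value.

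Apply (P3) to this coefficient functional. We obtain a sum $h_0$ of the required form that equals $\mathbf 1\{\lambda=\lambda^0\}$ for $|\lambda|\le2D$. Its coefficients have $\ell_1$ norm at most $C^D$, so $|h_0|\le C^D$ everywhere.

For an integer $B$, let
$$h_1(\lambda)=\mathbb P\big(\mathrm{Bin}(BD,e^{-|\lambda|/D})\ge BD/4\big).$$
By Hoeffding's inequality, $h_1\ge1-e^{-BD/50}$ for $|\lambda|\le D$, and $h_1\le e^{-BD/50}$ for $|\lambda|>2D$. Also, $h_1$ is a polynomial in $e^{-|\lambda|/D}$ whose coefficients have $\ell_1$ norm at most $3^{BD}$. Since $e^{-j|\lambda|/D}t^\lambda=(e^{-j/D}t)^\lambda$, the product $h=h_0h_1$ works when $B$ is large in terms of $a$. ∎

#### B.2.3 Many classes

Subtract the known constant $f(0)$, which has absolute value at most $2$. Then $|f(z)|\le\|z\|_\infty$.

**Rounding.** Let $n$ be a power of two and $D=3n$. For each scale $X\in\{1,2,4,\dots,n\}$, put $M=n/X$. Round each $Mr_k$ independently to an adjacent integer $V_k$, so that $\mathbb EV_k=Mr_k$. This rounding is used only in the analysis. For $v\in\{0,\dots,M\}^K$, define
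$$\lambda_j(v)=\#\{k\ne y:v_k\ge j\}\quad(1\le j\le M),\qquad\text{so that}\quad|\lambda(v)|=\sum_{k\ne y}v_k .$$

Let $\chi(u)=(1-|\log_2u|)_+$. The function $u\mapsto\chi(u)f(v/(nu))$ is $C$-Lipschitz and supported in $[1/2,2]$. Substitute $t=e^{-u}$, divide by $t(1-t)$, apply (P1), and multiply back. This gives a polynomial $\psi_v$ of degree at most $n+2$ with
$$\big|\psi_v(e^{-u})-\chi(u)f(v/(nu))\big|\le\frac Cn\,e^{-u}(1-e^{-u})\qquad(u>0).\tag{7}$$
By (P2), its coefficients are at most $C^n$ in absolute value. Define
$$\Phi(p)=\sum_X\mathbb E_V\big[\mathbf 1\{|\lambda(V)|\le D\}\,\psi_V(e^{-x/X})\big].$$

**Approximation.** We claim that $|\Phi-f|\le C/n$ on $\Delta_K$. There are four sources of error.

1. The errors in (7), summed over the geometric sequence $u=x/X$, total at most $C/n$. After this replacement, only scales with $u\in[1/2,2]$ contribute.
2. At those scales $p=Mr/(nu)$, so $\|V/(nu)-p\|_\infty\le2/n$.
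3. At those scales $|\lambda(V)|$ has mean and variance at most $Mx\le2n$. By Chebyshev's inequality, it exceeds $D$ with probability at most $2/n$.
4. The weights $\chi(x/X)$ sum to $1$ when $x\le n$. When $x>n$, they sum to at most $1$ and $|f(p)|\le1/n$.

**General scores.** The function $e^{-lx/X}=\prod_ke^{-lr_k/X}$ has admissible factors. Each $\mathbb P(V_k\le i)$ with $i\ge0$ is an admissible function of $r_k$. Hence $\mathbb P(V_k=i)$ is admissible for $i=0$, and is a difference of two admissible functions otherwise.

By Lemma 1, $e^{-lx/X}\mathbb P(V=v)$ has cost at most $2^{D+1}$ when $|\lambda(v)|\le D$. There are at most $(n+1)\binom{K+D}D$ such $v$. So $\Phi$ has cost at most $(C(1+K/n))^{3n}$.

Let $n$ be the largest power of two not exceeding $cL/\kappa$. If there is none, the trivial bound suffices. For small $c$, the logarithm of the cost is at most
$$3n\big(\log C+\kappa+\log(L/n)\big)\le L/4 .$$
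Now (5) gives $\mathrm{err}_N(\phi)\le C\kappa/L$.

**Symmetric scores.** Here $f(v/(nu))$ depends on $(v,y)$ only through $(v_y,\lambda(v))$, and we choose $\psi_v$ in the same way. Then $\Phi$ is a linear combination of the functions
$$e^{-lx/X}\,\mathbb P(V_y=i)\,\mathbb P(\lambda(V)=\lambda^0),\qquad l\le n+2,\quad i\le M,\quad|\lambda^0|\le D.\tag{8}$$
There are at most $C^n$ of them, because $\binom{M+D}D\le2^{4n}$. They do not depend on $\phi$. Their coefficients do not depend on $y$ and are bounded by $C^n$.

For $t\in[0,1]^M$,
$$\mathbb E\,t^{\lambda(V)}=\prod_{k\ne y}\mathbb E[t_1\cdots t_{V_k}]=\prod_{k\ne y}u_t(r_k),$$
where $u_t$ linearly interpolates $i/M\mapsto t_1\cdots t_i$. This function is admissible. By Lemmas 1 and 2, each function in (8) is within $e^{-aD}$ of a function of cost at most $2C_a^D$.

For each example, choose one function in (8) uniformly at random and reweight its statistic. This estimates the population mean of every function in (8) with root mean squared error at most $e^{-aD}+C^nC_a^D/\sqrt N$. Combine these estimates using the coefficients of $\Phi$. For a large universal $a$, the triangle inequality gives
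$$\Big(\mathbb E\sup_{\phi\in\mathcal L_K^{\rm sym}}(\widehat R_\phi-R_\phi)^2\Big)^{1/2}\le\frac Cn+\frac{C^n}{\sqrt N}.$$
Take the largest power of two $n\le cL$, using the zero estimator if there is none. This gives $C/L$. ∎

### B.3 Lower Bounds in Theorem 1

#### B.3.1 Two lemmas

**Lemma 3 (Two-point bound).** *Let $I\subset[K]$ have size $m$, and let $\mu$ be uniform on $\{e_j:j\in I\}$. Let $\nu$ be a complex measure on the predictions supported in $I$, with total variation norm $\|\nu\|$. Suppose $|\nu\{Q_b=j\}|\le\eta$ for all $b$ and $j$. Then, for every bounded $\phi$ and every $y\in[K]$,*
$$\Big|\int\phi(p,y)\,d\nu-\nu(\Delta_K)\int\phi(p,y)\,d\mu\Big|\le8\,\mathrm{err}_N(\phi)\max\{\|\nu\|,\,2m\eta\sqrt N\}.$$
*Also, $|\nu(\Delta_K)|\le m\eta$.*

*Proof.* All answers lie in $I$, which gives the last claim. Rescale $\nu$ and $\eta$ so that the maximum equals $1$, and call the left side $\Theta$.

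Let $\sigma$ be the real part of $e^{i\theta}(\nu-\nu(\Delta_K)\mu)$, with $\theta$ chosen so that $\int\phi(p,y)\,d\sigma=\Theta$. Its positive and negative parts $\sigma^\pm$ have the same mass $s\le1$. Define two laws by $Y=y$ and
$$S\sim\tfrac12\sigma^\pm+(1-s/2)\mu .$$
Their risks differ by $\Theta/2$.

Since $Q_b(e_j)=j$, every answer in $I$ has probability at least $1/(2m)$ under both laws, for every $b$. The two probabilities differ by at most $\eta$. Each query thus has chi-squared divergence at most $2m^2\eta^2\le1/(2N)$.

By the chain rule, the transcripts of any adaptive procedure have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Under one of the laws, the estimator therefore errs by at least $\Theta/4$ with probability at least $1/4$. Thus $\mathrm{err}_N(\phi)\ge\Theta/8$. ∎

The next lemma shows that oscillations of the normalizing sum are nearly invisible to every query.

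**Lemma 4.** *Let $r_2,\dots,r_{d+1}$ be independent, with $r_k$ uniform on $[0,\delta_k]$ and $\delta_k\ge\delta$. Put $x=1+\sum_kr_k$ and $p=(1,r_2,\dots,r_{d+1},0,\dots,0)/x$. For all $b$, $j$ and $\omega\ne0$,*
$$\big|\mathbb E\big[e^{i\omega x}\mathbf 1\{Q_b(p)=j\}\big]\big|\le\big(4/(\delta|\omega|)\big)^d.$$

*Proof.* Ties have probability zero, and $j>d+1$ never wins. For $j=1$, the event is a box. The expectation then factors into $d$ integrals, each at most $2/(\delta|\omega|)$ in modulus.

For $2\le j\le d+1$, the event is $\{r_j\ge c_1,\ r_k\le c_kr_j\text{ for }k\ne1,j\}$, with positive constants $c_k$. Integrating out $r_k$ gives the factor
$$\frac{e^{i\omega\min\{c_kr_j,\delta_k\}}-1}{i\omega\delta_k}.$$
Expand the product into $2^{d-1}$ terms. Each leaves an integral of $e^{i\omega\theta(r_j)}/\delta_j$ over an interval. Here $\theta$ is piecewise linear, with at most $d$ pieces and all slopes at least $1$. Such an integral has modulus at most $2d/(\delta|\omega|)$. The total is at most $d2^d(\delta|\omega|)^{-d}$. ∎

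Let $\nu_\omega$ be the law of $p$ weighted by $e^{i\omega x}$. It satisfies the hypotheses of Lemma 3 with $m=d+1$ and
$$\|\nu_\omega\|=1,\qquad m\eta\le\big(8/(\delta|\omega|)\big)^d.\tag{9}$$

#### B.3.2 Symmetric scores

Take
$$d=\min\{K-1,\lceil\log N\rceil\},\qquad\delta_k=\frac1{2d},\qquad\omega=4\pi d\,\lceil3N^{1/(2d)}\rceil .$$
Then $2m\eta\sqrt N\le1$ by (9), and $\mathbb Ee^{i\omega x}=\mathbb Ee^{2i\omega x}=0$. Also, $p_1\ge2/3$ and $p_2\le1/3$.

Let $\tilde w(t)=t^{-2}\sin(\omega/t)\mathbf 1\{t\ge1/2\}$. By (1),
$$\phi_{\tilde w}(p,1)-\phi_{\tilde w}(p,2)=\text{const}-\cos(\omega x)/\omega .$$
Its integral against $\nu_\omega$ is $-1/(2\omega)$.

The weights $w_\pm=1/4\pm\tilde w/32$ take values in $[1/8,3/8]$, so both define strictly proper scores in $\mathcal L_K^{\rm sym}$. For some sign and some $y\in\{1,2\}$,
$$\Big|\int\phi_{w_\pm}(p,y)\,d\nu_\omega\Big|\ge\frac1{128\,\omega}.$$
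Lemma 3 gives $\mathrm{err}_N\ge cN^{-1/(2d)}/d$. We have $d\le2\min\{K,\log N\}$, and $N^{-1/(2d)}\ge e^{-1/2}$ whenever $d<K-1$. Hence $\mathrm{err}_N\ge c\rho$. ∎

#### B.3.3 General scores

The previous bound suffices when $K/L$ is bounded. So assume $K/L$ exceeds a large constant. Put
$$m=K-1,\qquad n=\lceil16(1+L/\kappa)\rceil,\qquad h=1/(4n).$$
Then $n\le33L$ and $\log(m/n)\ge\kappa/2$. Since $\log m\le\kappa+\log L$,
$$\binom mn\ge(m/n)^n\ge e^{8(\kappa+L)}\ge m^7N .$$

**The measure.** For each $n$-subset $T\subset[m]$, let $\pi_T$ be the uniform prediction on $T$, and choose a sign $\epsilon_T$. Set
$$\nu=\binom mn^{-1}\sum_T\epsilon_T\,\delta_{\pi_T}.$$
A query returns the first element of $T$ in an order determined by $b$. Each answer event therefore has the form $\{T:j\in T\subset U\}$, and there are at most $m2^m$ such events.

For random signs, Hoeffding's inequality and a union bound give $\eta=2(m/\binom mn)^{1/2}$ with positive probability. Fix such signs. Then $m\eta\le2/(m^2\sqrt N)$.

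**The score.** Smooth the supremum norm by
$$\mathsf m(z)=\max_{\|q\|_1\le1}\{\langle q,z\rangle-\tfrac12\|q\|_2^2\}\ \ge\ (\|z\|_\infty-\tfrac12)_+ .$$
Its gradient is the projection of $z$ onto the $\ell_1$ ball. This projection soft-thresholds $z$ at the least $\tau\ge0$ with $\sum_k(|z_k|-\tau)_+\le1$, and $\tau$ is $1$-Lipschitz in $\|\cdot\|_\infty$. Thus $\mathsf m$ is $1$-Lipschitz, and $\nabla\mathsf m$ is $2$-Lipschitz from $\ell_\infty$ to $\ell_\infty$.

The bump $\Psi(z)=z_K(1-\mathsf m(z))_+^2$ vanishes for $\|z\|_\infty\ge3/2$. It satisfies $\Psi(0)=0$ and $\nabla\Psi(0)=e_K$, and its gradient is bounded by $C$ and $C$-Lipschitz in the same norms. Define
$$H(p)=-\tfrac1{16}\|p\|_2^2+c_0h^2\sum_T\epsilon_T\Psi\Big(\frac{p-\pi_T}h\Big),\qquad\phi(p,y)=H(p)+\langle\nabla H(p),e_y-p\rangle .$$

The bumps have disjoint supports. For a small universal $c_0$, the gradient of the perturbation is therefore $\frac1{16}$-Lipschitz. The spectral norm of a symmetric matrix is at most its $\ell_\infty$ operator norm. Applying this to mollified Hessians shows that $H$ is strongly concave, so $\phi$ is strictly proper.

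Along a segment $p(t)$, the derivative of $\phi$ is $\langle\frac d{dt}\nabla H(p(t)),e_y-p(t)\rangle$. Hence $\phi$ is $\frac38$-Lipschitz. Also $|\phi|\le|H|+2\|\nabla H\|_\infty\le1$, so $\phi\in\mathcal L_K$.

Finally, $\phi(\pi_T,K)=1/(16n)+c_0h\epsilon_T$. With $y=K$, the left side in Lemma 3 is at least $c_0h-4/m^2\ge c_0h/2$, and the maximum on the right equals $1$. Thus
$$\mathrm{err}_N(\phi)\ge ch\ge c\min\{1,\kappa/L\}\ge c\min\{1,\kappa\rho\}.\qquad∎$$

### B.4 Proof of Theorem 3

**Upper bound $C\sqrt{K/N}$.** Run the race. By (2), the observable statistic
$$\sum_kG_{Ak}\big(E_k-\mathbf 1\{k\ne A\}\big)=Z\,(Gp)_A+\sum_{k\ne A}G_{Ak}(E_k'-1)$$
has mean $p^\top Gp$ and second moment at most $K+1$. Adding $G_{yy}-2G_{Ay}$ gives an unbiased estimator of $\phi_G$.

**Upper bound $C\log N/\sqrt N$.** Grothendieck's inequality, in dual form, says that a Gram matrix of vectors of norm at most $1$ lies in
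$$2\,\mathrm{conv}\{\xi\zeta^\top:\xi,\zeta\in\{\pm1\}^K\}$$
(Pisier, 2012). The affine part of $\phi_G$ has cost at most $3$. So it suffices to treat $\langle\xi,p\rangle\langle\zeta,p\rangle$.

For $|t|\le1/2$, run the race with $\log(1+t\zeta_k)$ added to $b_k$. The statistic $\xi_A/(1+t\zeta_A)$ is bounded by $2$ and has mean
$$F_t(p)=\frac{\langle\xi,p\rangle}{1+t\langle\zeta,p\rangle}.$$

For polynomials $q$ of degree at most $n$, Bernstein's inequality gives $|q'(0)|\le2n\max_{|t|\le1/2}|q(t)|$. By (P3), $-q'(0)=\sum_lc_lq(t_l)$ with $|t_l|\le1/2$ and $\sum_l|c_l|\le2n$.

On $|t|\le1/2$, $F_t$ is within $2^{-n}$ of its Taylor polynomial of degree $n$ in $t$. Hence $\sum_lc_lF_{t_l}$ is within $2n2^{-n}$ of $\langle\xi,p\rangle\langle\zeta,p\rangle$, and it has cost at most $4n$. Take $n=\lceil\log_2N\rceil$ in (5).

**Lower bound.** Take disjoint groups $I_1,I_2$, each with $n=\lfloor K/2\rfloor$ classes, and let $I=I_1\cup I_2$. Put
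$$\omega=\min\{\sqrt n,\tfrac14\log N\},\qquad\tau=\omega/n,\qquad z=e^{i\tau}.$$
Let $z_k=z$ on $I_1$ and $z_k=\bar z$ on $I_2$. With $\pi_T$ uniform on $T$, define
$$\nu=\sum_{\emptyset\ne T\subset I}\ \prod_{k\in T}(1-z_k)\prod_{k\in I\setminus T}z_k\ \delta_{\pi_T}.$$
The weights of all subsets sum to $1$, and the omitted empty set has weight $1$. So $\nu(\Delta_K)=0$. Moreover, $\|\nu\|\le(1+\tau)^{2n}\le\sqrt N$.

A query answers $j$ exactly when $j\in T$ and all classes preceding $j$ in the order of $b$ are absent. This event has $\nu$-measure of modulus $|1-z|\le\tau$. Since $\omega\ge1/4$, the maximum in Lemma 3 is $4\omega\sqrt N$.

Take $G=\mathbf 1_{I_1}\mathbf 1_{I_1}^\top$ and write $s=\sum_{k\in I_1}p_k$. The scores for one label from each group sum to $1-2s(1-s)$. If $T$ contains $n_1$ and $n_2$ classes from the two groups, then
$$s(1-s)=\frac{n_1n_2}{(n_1+n_2)^2}=\int_0^1n_1n_2\,u^{n_1+n_2-1}\log(1/u)\,du .$$
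The generating functions of $n_1$ and $n_2$ under the product weights are $(z+(1-z)u)^n$ and its conjugate. Therefore
$$\int s(1-s)\,d\nu=n^2|1-z|^2\int_0^1u\log(1/u)\,|z+(1-z)u|^{2n-2}\,du .$$

The point $z+(1-z)u$ lies on the chord from $z$ to $1$, so its modulus is at least $\cos(\tau/2)$. Also, $\cos^{2n}(\tau/2)\ge1-n\tau^2/4\ge3/4$. The right side is thus at least $c\omega^2$. Lemma 3, applied to one of the two labels, gives $\mathrm{err}_N(\phi_G)\ge c\omega/\sqrt N$. ∎

### B.5 Proof of Theorem 4

**Sufficiency.** For an integer $\beta\ge1$, run the race and report
$$\frac1{\beta(\beta+1)}-\frac{E_A^{\beta-1}\mathbf 1\{A=y\}}{\beta!}+\frac{E_A^\beta}{(\beta+1)!}.$$
By (3), this is unbiased for the score with weight $t^{\beta-1}$, and its second moment is at most $C4^\beta$.

By Bernstein's approximation theorem, a function analytic near $[0,1]$ has polynomial approximants of degree $n$ with uniform error at most $B_0\theta^n$, for some $\theta<1$. Apply (P2) to these approximants, and recall that $|\phi_w-\phi_{w'}|\le\|w-w'\|_\infty$. This gives
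$$\mathrm{err}_N(\phi_w)\le B_0\theta^n+B_1C^n/\sqrt N,$$
with $B_0,B_1,\theta$ depending only on $w$. Take $n=\lceil c\log N\rceil$ with $c$ small.

**Necessity.** We may assume $\gamma\le1/2$. Fix $0<a<a'$. For any $d\ge1$, use Lemma 4 with $K=d+2$, $\delta_2=a'$, and all other $\delta_k=a/d$. The density $g_d$ of $x$ has compact support and equals $1/a'$ on $(1+a,1+a')$.

Since $p_K=0$, equation (1) gives
$$\phi_w(p,1)-\phi_w(p,K)=W(1/x)-W(0)=:F(x).$$
The function $F$ is continuous and bounded, and $0\le\phi_w\le2W(0)$ for every $K$.

Put $\omega_0=8d/a$. For $|\omega|\ge\omega_0$, let $\epsilon=(\omega_0/|\omega|)^d$, so that $m\eta\le\epsilon$ by (9). Apply Lemma 3 to the labels $1$ and $K$ with $N=\lceil3\epsilon^{-2}\rceil$. This bounds $|\int F\,d\nu_\omega|$ by $64B\epsilon^{2\gamma}+4W(0)\epsilon$. Hence, for all real $\omega$,
$$\Big|\int e^{i\omega x}F(x)g_d(x)\,dx\Big|\le B_2\min\{1,(\omega_0/|\omega|)^{2\gamma d}\},$$
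where $B_2$ does not depend on $d$.

Given $n\ge0$, choose $d=\lceil(n+2)/(2\gamma)\rceil$. Fourier inversion shows that $F$ has $n$ continuous derivatives on $(1+a,1+a')$, and that there
$$|F^{(n)}|\le a'B_2\,\omega_0^{\,n+1}\le B_3^{\,n+1}n!,$$
with $B_3$ independent of $n$. So $F$ is analytic on this interval.

As $a$ and $a'$ are arbitrary, $W$ is analytic on $(0,1)$. Finally, $w=-W'$ almost everywhere. ∎
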